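\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\play}{\mathcal{K}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\leaf}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bas}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Power Allocation with the Wrong Channel Gains]{Power Allocation with the Wrong Channel Gains\\in Parallel Multiple Access Channels}
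\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed power allocation in static parallel multiple access channels where the receivers broadcast their total received power, but the users replace their own channel gains by fixed positive estimates that may be arbitrarily wrong. The game that the users then play need not have an ordinal potential or a globally variationally stable equilibrium. We prove that every interior orbit of the replicator dynamics still converges to an equilibrium of this game, at rate $O(1/t)$, for all gains and all estimates. For almost all estimates, the equilibrium is unique and convergence is exponential. Convergence also holds almost surely in discrete time, with Robbins--Monro step sizes and additional martingale noise of bounded variance. Round-robin water-filling has no such robustness: with three receivers and $O(\eps^{-2})$ users, it has an attracting cycle on an open set of networks in which all relative errors are below $\eps$.
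\end{abstract}

\maketitle

\section{Introduction}

Distributed resource allocation schemes for wireless networks are built so that a transmitter needs to know little besides its own channel. Even this knowledge comes from a measurement. If a static channel is estimated once and the result is stored, or if the estimate carries a calibration error, then the same mistake enters every update, and no amount of averaging removes it.

A natural place to examine the effect of such mistakes is the parallel multiple access channel (MAC), in which users divide their power among receivers that operate on orthogonal bands. For this model, Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML10} showed that the links used at a Nash equilibrium almost surely form a forest, and that the equilibrium is almost surely unique. They also proved that interior orbits of the replicator dynamics converge to a point even when uniqueness fails, and they obtained an exponential rate for almost all channels in \cite{MBML12}. Their uniqueness and convergence proofs rest on a convex potential. This potential exists because the gain with which a user \emph{evaluates} a link is also the gain with which he \emph{loads} it. Once the two are allowed to differ, one has to ask
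\begin{inparaenum}[\itshape a\upshape)]
\item if the network still has a single operating point;
\item how wrong the estimates can be before the replicator dynamics stop converging; and
\item if water-filling tolerates the same errors.
\end{inparaenum}

Robustness to inaccurate observations is named in \cite{MBML10} as a direction for further work, with stochastic disturbances in mind. The closest result in that direction is due to Mertikopoulos and Moustakas \cite{MM15}. They prove that exponential learning converges in the multi-antenna MAC under noise of any finite variance, provided that the gradient estimates are \emph{unbiased}. A persistent bias can be regarded as a change of game, so one might turn next to the general theory of learning in continuous games \cite{MZ19,MHC24}. Its global guarantees, however, rely on structure such as a potential, monotonicity or global variational stability, and we will see that bias can destroy all three. Perturbation arguments of the kind used for near-potential games \cite{COP13} only give convergence to a neighborhood, whose size grows with the error.

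For water-filling, the basic result is that of Yu et al.\ \cite{YRBC04}: with exact gains, round-robin updates converge to the set of sum-capacity-achieving allocations. Imperfect information has been treated under contraction conditions \cite{HG11,AALC10}, but conditions of this type typically fail in the parallel MAC \cite{MBML10}, and \cite{MM15} describes the convergence of water-filling without accurate measurements as unknown. Sequential water-filling is known to cycle in interference channels with strong and asymmetric cross links \cite{LZ09}, which are far from any MAC.

\smallskip

In this paper we take the estimates to be fixed positive numbers, and we assume that all users hear the same broadcast from each receiver. Our main result is that \emph{no error of this kind, however large, prevents an interior replicator orbit from converging} (Theorem~\ref{thm:convergence}). The limit is an equilibrium with respect to the users' estimates, and it is approached at rate $O(1/t)$. For almost all estimates, this equilibrium is unique (Theorem~\ref{thm:unique}) and the rate is exponential. Convergence persists under martingale noise with the usual decreasing step sizes (Theorem~\ref{thm:noise}). Wrong estimates do move the limit, but the loss in sum capacity is at most the logarithm of their spread (Proposition~\ref{prop:loss}). On the other hand, \emph{arbitrarily small errors can make round-robin water-filling cycle} in suitable networks with many users (Theorem~\ref{thm:cycle}).

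The proof replaces the potential by an order structure. Each replicator orbit is the image of a solution of a cooperative differential equation \cite{Sm95} with one variable per receiver. Cooperative dynamics are familiar from learning in supermodular games \cite{HS02}; here the users compete, and it is the receivers' cumulative broadcasts that reinforce one another. Several of our tools have precedents. The comparison argument of Lemma~\ref{lem:direction} is in the spirit of t\^atonnement under gross substitutes \cite{ABH59} and of Kohlberg's invariant half-lines \cite{Ko80}. Geometrically weighted sums of sorted coordinates were used by Hendrickx and Tsitsiklis \cite{HT13} for consensus systems, and the injectivity implied by Lemma~\ref{lem:sort} is a relative of the generalized Birch theorem of \cite{MR12}. Generic acyclicity is the key to uniqueness in \cite{MBML10} and, earlier, in Milchtaich's work on crowding games \cite{Mi00}, where congestion depends only on the total mass of players.

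\subsection*{Notational Conventions}
Users carry the indices $k,\ell$ and receivers the indices $\alpha,\beta$. We write $\bas_\alpha$ for the standard basis vectors, $\one$ for their sum, and $\|\cdot\|$ for the $\ell^1$ norm. Inequalities and quotients of vectors are taken coordinatewise. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{The System Model}

We use the network model of \cite{MBML10}. There is a set $\play=\{1,\dots,K\}$ of users and a set $\act=\{1,\dots,A\}$ of receivers, or \emph{nodes}, with $A\geq2$. User $k$ has total power $P_k>0$ and chooses an allocation in
\[
\Delta_k=\Big\{p_k\in\R^A: p_{k\alpha}\geq0,\ \sum\nolimits_\alpha p_{k\alpha}=P_k\Big\}.
\]
We put $\Delta=\prod_k\Delta_k$. Node $\alpha$ has noise level $\sigma_\alpha^2>0$ and bandwidth $b_\alpha>0$, with $\sum_\alpha b_\alpha=1$, and the link from $k$ to $\alpha$ has static gain $g_{k\alpha}>0$. In the profile $p\in\Delta$, node $\alpha$ measures its total received power $r_\alpha(p)$ and broadcasts the number $w_\alpha(p)$, where
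\begin{equation}\label{eq:w}
r_\alpha(p)=\sigma_\alpha^2+\sum\nolimits_k g_{k\alpha}p_{k\alpha},
\qquad
w_\alpha(p)=b_\alpha/r_\alpha(p).
\end{equation}

Under single user decoding, the marginal rate of user $k$ at node $\alpha$ is $g_{k\alpha}w_\alpha(p)$. Our users do not know $g_{k\alpha}$. They hold fixed \emph{estimates} $a_{k\alpha}>0$ and act on the \emph{perceived marginal rates}
\begin{equation}\label{eq:v}
v_{k\alpha}(p)=a_{k\alpha}\,w_\alpha(p).
\end{equation}
No relation between $a$ and $g$ is assumed. If $\theta_{k\alpha}=a_{k\alpha}/g_{k\alpha}$ denotes the \emph{bias} of a link, then $v_{k\alpha}=\pd u_k/\pd p_{k\alpha}$, where
\begin{equation}\label{eq:u}
u_k(p)=\sum_{\alpha}\theta_{k\alpha}b_\alpha
\log\bigg(1+\frac{g_{k\alpha}p_{k\alpha}}{\sigma_\alpha^2+\sum_{\ell\neq k}g_{\ell\alpha}p_{\ell\alpha}}\bigg).
\end{equation}
So the users behave as the players of a game $\game_a$ with strategy spaces $\Delta_k$ and payoffs $u_k$, each strictly concave in the player's own allocation. For $a=g$ this is the game of \cite{MBML10}, whose equilibria are the minimizers of
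\[
\Phi(p)=-\sum\nolimits_\alpha b_\alpha\log r_\alpha(p).
\]

\begin{remark}
The game $\game_a$ also describes perfectly informed users who value the nodes differently, for instance because of user-specific overheads. In that reading, $\theta_{k\alpha}$ is the worth to user $k$ of a unit of rate at node $\alpha$.
\end{remark}

\begin{remark}\label{rem:general}
The proofs of Theorems \ref{thm:unique}, \ref{thm:convergence} and \ref{thm:noise} use only the following property of \eqref{eq:w}:
\begin{itemize}
\item[(W)] each $w_\alpha$ is a positive $C^1$ function of $(p_{1\alpha},\dots,p_{K\alpha})\in\prod_k[0,P_k]$ whose partial derivatives are all strictly negative.
\end{itemize}
These theorems therefore hold for any payoff field of the form \eqref{eq:v} that satisfies (W), with equilibria defined by \eqref{eq:KKT} below. In particular, the nodes' own measurements may be miscalibrated or nonlinear.
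\end{remark}

Degeneracy will turn out to be governed by the estimates alone.

\begin{definition}
The matrix $a$ is \emph{generic} if
\begin{equation}\label{eq:generic}
\prod_{j=1}^n a_{k_j\alpha_j}\neq\prod_{j=1}^n a_{k_j\alpha_{j+1}}
\end{equation}
for all $n\geq2$, all distinct users $k_1,\dots,k_n$ and all distinct nodes $\alpha_1,\dots,\alpha_n$, where $\alpha_{n+1}=\alpha_1$.
\end{definition}

Non-generic matrices form a Lebesgue null set. They are nevertheless relevant here, because stored estimates are often quantized, and users with no channel knowledge at all may simply set $a\equiv1$. Our convergence results will cover them too.

\section{Equilibrium Analysis}

The aim of this section is to show that $\game_a$ has exactly one equilibrium when $a$ is generic. We first explain why the standard criteria do not apply. We then partition the interior of $\Delta$ into invariant sets of the learning dynamics, and prove that the closure of each contains exactly one equilibrium, whether or not $a$ is generic.

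\subsection{Nash Equilibrium Conditions}
For $q\in\Delta$, let
\[
\lambda_k(q)=\max\nolimits_\alpha v_{k\alpha}(q),
\qquad
\act_k(q)=\{\alpha: v_{k\alpha}(q)=\lambda_k(q)\}.
\]
By concavity, $q$ is a Nash equilibrium of $\game_a$ if and only if
\begin{equation}\label{eq:KKT}
\supp(q_k)\subseteq\act_k(q)\quad\text{for all }k\in\play.
\end{equation}
We call $q$ \emph{quasi-strict} if all these inclusions are equalities.

Up to an additive constant, $-\Phi$ is the sum rate achievable with successive cancellation, and its maximum is the sum capacity. The following bound shows how much of it wrong estimates can cost.

\begin{proposition}\label{prop:loss}
Let $\kappa=\max_{k,\alpha,\beta}\theta_{k\alpha}/\theta_{k\beta}$. Every equilibrium $q$ of $\game_a$ satisfies $\Phi(q)\leq\min_\Delta\Phi+\log\kappa$.
\end{proposition}

\begin{proof}
Let $p\in\Delta$. Since $g_{k\alpha}w_\alpha=v_{k\alpha}/\theta_{k\alpha}$, condition \eqref{eq:KKT} gives
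\[
\sum\nolimits_\alpha g_{k\alpha}w_\alpha(q)p_{k\alpha}
\leq\frac{\lambda_k(q)P_k}{\min_\alpha\theta_{k\alpha}}
\leq\kappa\sum\nolimits_\alpha g_{k\alpha}w_\alpha(q)q_{k\alpha}.
\]
Summing over $k$ and adding the noise terms, we get
\[
\sum\nolimits_\alpha w_\alpha(q)r_\alpha(p)\leq\kappa\sum\nolimits_\alpha w_\alpha(q)r_\alpha(q)=\kappa.
\]
Jensen's inequality then yields $\Phi(q)-\Phi(p)=\sum_\alpha b_\alpha\log(r_\alpha(p)/r_\alpha(q))\leq\log\kappa$.
\end{proof}

We will see in Theorem~\ref{thm:cycle} that $\game_a$ need not have even an ordinal potential. The usual substitute is the inequality
\begin{equation}\label{eq:VS}
\sum\nolimits_k\mu_k\langle v_k(p),p_k-q_k\rangle\leq0\quad\text{for all }p\in\Delta,
\end{equation}
where $q$ is an equilibrium and the $\mu_k$ are positive weights. It follows from Rosen's diagonal strict concavity \cite{Ro65}, and also from global variational stability \cite{MZ19}. Its left-hand side is the derivative of $\sum_{k,\alpha}\mu_kq_{k\alpha}\log(q_{k\alpha}/p_{k\alpha})$ along the replicator dynamics, so it is also what the entropy argument of \cite{MBML10} requires. It can fail for every choice of weights.

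\begin{example}\label{ex:VS}
Let $K=A=3$, $P_k=\sigma_\alpha^2=1$ and $b_\alpha=1/3$. Take $g_{kk}=4$ and $a_{kk}=26/25$, and let all other gains and estimates equal $1$. The profile $q_k=\bas_k$ is an equilibrium with $\act_k(q)=\{k\}$. At $p=(\bas_2,\ \bas_1,\ \frac14\bas_1+\frac34\bas_3)$ we have $r(p)=(9/4,2,4)$, and
\[
\sum\nolimits_k\langle v_k(p),p_k-q_k\rangle
=\frac13\Big(\frac7{144}-\frac1{25}\cdot\frac{145}{144}\Big)=\frac1{360}.
\]
Relabeling users and nodes cyclically gives two more profiles. Summed over the three, the left-hand side of \eqref{eq:VS} equals $\sum_k\mu_k/360$, so it is positive at one of them. The coefficient of each $\mu_k$ in this sum stays positive, and $q$ stays an equilibrium, under small changes of $g$ and $a$. Hence \eqref{eq:VS} fails for all weights on an open set of games.
\end{example}

\subsection{Representing Power Profiles by Node Scores}
Fix $\pi\in\Int(\Delta)$. To a vector of \emph{scores} $y\in\R^A$, one for each node, we assign the profile
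\begin{equation}\label{eq:Q}
Q_{k\alpha}(y)=P_k\,\frac{\pi_{k\alpha}\exp(a_{k\alpha}y_\alpha)}{\sum_\beta\pi_{k\beta}\exp(a_{k\beta}y_\beta)}.
\end{equation}

\begin{definition}
The \emph{leaf} through $\pi$ is $\leaf_\pi=Q(\R^A)$, and its \emph{score field} is $F=w\circ Q$. A \emph{score path} is a continuous, piecewise $C^1$ curve $y:[0,\infty)\to\R^A$ such that $\chi(t)=\dot y(t)-F(y(t))$ tends to $0$ as $t\to\infty$.
\end{definition}

The maps $Q$ and $F$ are bounded and globally Lipschitz, so the solutions of $\dot y=F(y)$ exist for all time and are score paths. We will see in Section~\ref{sec:convergence} that $Q$ maps them to replicator orbits. Since $Q_{k\alpha}$ decreases in $y_\beta$ for $\beta\neq\alpha$, property (W) shows that $F$ is \emph{cooperative}:
\begin{equation}\label{eq:coop}
y\leq y'\ \text{ and }\ y_\alpha=y'_\alpha\quad\Longrightarrow\quad F_\alpha(y)\leq F_\alpha(y').
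\end{equation}

\begin{remark}
In the coordinates $\log(p_{k\alpha}/p_{k1})$, the leaves are parallel affine subspaces. They have dimension $A$ unless $a$ has rank one. Their codimension is then $KA-K-A$, which is the generic value of the degeneracy index of \cite{MBML10}. Here this number counts conserved quantities of the dynamics.
\end{remark}

\begin{lemma}\label{lem:exist}
The closure of $\leaf_\pi$ contains an equilibrium.
\end{lemma}

\begin{proof}
By Brouwer's theorem, for each $n$ there is $p^n\in\Delta$ with $p^n=Q(nw(p^n))$. Let $q$ be a limit point of this sequence. If $v_{k\alpha}(q)<v_{k\beta}(q)$, then, along the corresponding subsequence,
\[
\frac{p^n_{k\alpha}}{p^n_{k\beta}}=\frac{\pi_{k\alpha}}{\pi_{k\beta}}\exp\big(n\,[v_{k\alpha}(p^n)-v_{k\beta}(p^n)]\big)\to0.
\]
Hence $q_{k\alpha}=0$, and \eqref{eq:KKT} holds.
\end{proof}

For the rest of this subsection, let $q$ be any equilibrium in the closure of $\leaf_\pi$, and write $w^*=w(q)$, $\lambda_k=\lambda_k(q)$ and $\act_k=\act_k(q)$. Define $R:\R^A\to\Delta$ by
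\begin{equation}\label{eq:R}
R_{k\alpha}(z)=P_k\,\frac{\pi_{k\alpha}\exp(\lambda_kz_\alpha)}{\sum_{\beta\in\act_k}\pi_{k\beta}\exp(\lambda_kz_\beta)}\quad\text{for }\alpha\in\act_k,
\end{equation}
and $R_{k\alpha}(z)=0$ for $\alpha\notin\act_k$. Note that $R(z+s\one)=R(z)$ for all $s$. Since $a_{k\alpha}w^*_\alpha=\lambda_k$ on $\act_k$, the allocation $R_k(y/w^*)$ is obtained by restricting $Q_k(y)$ to $\act_k$ and rescaling. Therefore
\begin{equation}\label{eq:leak}
\|Q(y)-R(y/w^*)\|=2L(y),
\qquad\text{where }\ L(y)=\sum\nolimits_k\sum\nolimits_{\alpha\notin\act_k}Q_{k\alpha}(y).
\end{equation}
By \eqref{eq:KKT} we have $L(y)\leq\|Q(y)-q\|$, so $q$ also lies in the closure of $R(\R^A)$.

\begin{lemma}\label{lem:direction}
Every score path satisfies $y(t)/t\to w^*$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The idea is to find a half-line of direction $w^*$ on which $F$ is close to $w^*$, and to trap the path between two points that move along it.

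Suppose that $\|Q(\eta)-q\|\leq\delta$. Replacing $\eta$ by $\eta+sw^*$ multiplies the weight of $\alpha$ in \eqref{eq:Q} by $\exp(sv_{k\alpha}(q))$. For $s\geq0$, this factor is constant on $\act_k$ and no larger elsewhere, so $L(\eta+sw^*)\leq L(\eta)\leq\delta$. Moreover, $R(\eta/w^*)$ is unchanged by the replacement. Using \eqref{eq:leak} twice, we obtain $\|Q(\eta+sw^*)-q\|\leq5\delta$ for all $s\geq0$. Thus, given $\eps\in(0,1/3)$, we can choose $\eta$ with
\[
(1-\eps)w^*\leq F(\eta+sw^*)\leq(1+\eps)w^*\quad\text{for all }s\geq0.
\]

The coordinates of $F$ are bounded below by a positive constant, so all coordinates of $y(t)$ tend to infinity. Choose $t_0$ such that $y(t_0)>\eta$ and $|\chi_\alpha(t)|\leq\eps w^*_\alpha$ for all $\alpha$ and all $t\geq t_0$. Then choose $s_0>0$ with $y(t_0)<\eta+s_0w^*$. We claim that, for all $t\geq t_0$,
\[
\eta+(1-3\eps)(t-t_0)w^*<y(t)<\eta+\big(s_0+(1+3\eps)(t-t_0)\big)w^*.
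\]
Otherwise, consider the first time at which some coordinate $\alpha$ reaches one of the bounds. If it reaches the upper bound, the left derivative of $y_\alpha$ is at least $(1+3\eps)w^*_\alpha$, whereas \eqref{eq:coop} shows that it is at most $(1+2\eps)w^*_\alpha$. If it reaches the lower bound, the left derivative is at most $(1-3\eps)w^*_\alpha$, whereas \eqref{eq:coop} shows that it is at least $(1-2\eps)w^*_\alpha$. This proves the claim. Dividing by $t$, and letting $t\to\infty$ and then $\eps\to0$, proves the lemma.
\end{proof}

It remains to show that the broadcast determines a profile in the image of $R$. Put
\[
G(z)=w(R(z))/w^*-\one,
\qquad
D(z)=\|R(z)-q\|.
\]
Let $[m,M]\subset(0,\infty)$ contain $1$ and all values of the functions $-(\pd w_\alpha/\pd p_{k\alpha})/w^*_\alpha$. Define
\[
\omega_j=\frac2m\,\sgn(A+1-2j)\,\Big(1+\frac Mm\Big)^{|A+1-2j|},
\qquad j=1,\dots,A.
\]
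These weights are decreasing, they sum to zero, and
\begin{equation}\label{eq:omega}
x\,\omega_j-x'\omega_{j+1}\geq2\quad\text{for all }x,x'\in[m,M]\text{ and }j<A.
\end{equation}
Indeed, if $\omega_j$ and $\omega_{j+1}$ have the same sign, this follows from $m(1+M/m)^2-M\geq m$. Otherwise $\omega_j\geq0\geq\omega_{j+1}$, and one of the two has modulus at least $2/m$.

\begin{lemma}\label{lem:sort}
Let $z,z'\in\R^A$, and list the nodes as $\alpha_1,\dots,\alpha_A$ in nonincreasing order of $z_\alpha-z'_\alpha$. Let $\zeta=R(z)-R(z')$. Then, for any numbers $x_{k\alpha}\in[m,M]$,
\[
\sum\nolimits_j\omega_j\sum\nolimits_kx_{k\alpha_j}\zeta_{k\alpha_j}\geq\|\zeta\|.
\]
\end{lemma}

\begin{proof}
Fix $k$. On $\act_k$, the ratio $R_{k\alpha}(z)/R_{k\alpha}(z')$ is a constant multiple of $\exp(\lambda_k(z_\alpha-z'_\alpha))$. Hence the positive entries of $\zeta_k$ all come before the negative ones in our list. The entries sum to zero, so the partial sums $S_j=\sum_{i\leq j}\zeta_{k\alpha_i}$ are nonnegative, with $S_0=S_A=0$. Summation by parts and \eqref{eq:omega} give
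\[
\sum_j\omega_jx_{k\alpha_j}\zeta_{k\alpha_j}
=\sum_{j<A}\big(x_{k\alpha_j}\omega_j-x_{k\alpha_{j+1}}\omega_{j+1}\big)S_j
\geq2\sum_{j<A}S_j\geq\sum_j|S_j-S_{j-1}|.
\]
The last sum is $\|\zeta_k\|$, and we conclude by summing over $k$.
\end{proof}

Because the $x_{k\alpha}$ are arbitrary, the lemma needs no relation between gains and estimates. By the mean value theorem, $G_\alpha(z')-G_\alpha(z)=\sum_kx_{k\alpha}\zeta_{k\alpha}$ for some $x_{k\alpha}\in[m,M]$. With the nodes listed as in the lemma, we thus have
\begin{equation}\label{eq:dissip}
\sum\nolimits_j\omega_j\big(G_{\alpha_j}(z)-G_{\alpha_j}(z')\big)\leq-\|R(z)-R(z')\|.
\end{equation}
In particular, $\|R(z)-R(z')\|\leq C\|G(z)-G(z')\|$. Now let $z'$ vary so that $R(z')\to q$, and hence $G(z')\to0$. Together with the Lipschitz continuity of $w$, this gives
\begin{equation}\label{eq:DG}
c\,\|G(z)\|\leq D(z)\leq C\,\|G(z)\|\quad\text{for all }z\in\R^A.
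\end{equation}
The same argument with $x_{k\alpha}\equiv1$ gives
\begin{equation}\label{eq:Dmass}
D(z)\leq C\sum\nolimits_\alpha\Big|\sum\nolimits_k\big(R_{k\alpha}(z)-q_{k\alpha}\big)\Big|.
\end{equation}

\begin{proposition}\label{prop:leaf}
For all positive $g$ and $a$, and for every $\pi\in\Int(\Delta)$, the closure of $\leaf_\pi$ contains exactly one equilibrium of $\game_a$. We denote it by $q(\pi)$.
\end{proposition}

\begin{proof}
Existence is Lemma~\ref{lem:exist}. Let $q$ and $q'$ be two such equilibria. Lemma~\ref{lem:direction} applies to both, with the same score path, so $w(q)=w(q')$. They therefore define the same maps $R$ and $G$, and there is a sequence $z^n$ with $R(z^n)\to q'$. Then $G(z^n)\to0$, and \eqref{eq:DG} shows that $R(z^n)\to q$.
\end{proof}

\subsection{Forests and Uniqueness}
The \emph{tie graph} of an equilibrium $q$ is the bipartite graph on $\play\sqcup\act$ that joins each user $k$ to the nodes of $\act_k(q)$.

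\begin{lemma}\label{lem:forest}
If $a$ is generic, the tie graph of every equilibrium is a forest. An equilibrium whose tie graph is a forest lies in the closure of every leaf.
\end{lemma}

\begin{proof}
The first claim is the cycle argument of \cite{MBML10}, applied to the estimates. Along a cycle we would have $a_{k_j\alpha_j}w_{\alpha_j}(q)=a_{k_j\alpha_{j+1}}w_{\alpha_{j+1}}(q)$ for all $j$, and the product of these equations contradicts \eqref{eq:generic}.

For the second claim, let $\tilde q\in\Delta$ satisfy $\supp(\tilde q_k)=\act_k(q)$ for all $k$. Consider the equations
\[
a_{k\alpha}\eta_\alpha-\nu_k=\log(\tilde q_{k\alpha}/\pi_{k\alpha}),
\qquad k\in\play,\ \alpha\in\act_k(q).
\]
There is one equation per edge of the tie graph and one unknown per vertex, so on a forest they can be solved by working outwards from a root of each tree. For such an $\eta$ we have $Q(\eta+sw(q))\to\tilde q$ as $s\to\infty$. Finally, $\tilde q$ can be taken arbitrarily close to $q$.
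\end{proof}

\begin{theorem}\label{thm:unique}
Fix the true gains, noise levels, bandwidths and powers. If $a$ is generic, then $\game_a$ has a unique Nash equilibrium. For Lebesgue-almost every $a$, this equilibrium is quasi-strict.
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:forest} and Proposition~\ref{prop:leaf}.

Fix a link $(k,\alpha)$, and let $B$ be the set of generic $a$ whose equilibrium satisfies $q_{k\alpha}=0$ and $\alpha\in\act_k(q)$. By compactness of $\Delta$, this set is relatively closed in the open set of generic matrices, hence measurable. Suppose that $a,a'\in B$ differ only in that $a_{k\alpha}<a'_{k\alpha}$. The equilibrium of $\game_{a'}$ does not use the link $(k,\alpha)$. It is therefore also an equilibrium of $\game_a$, and in that game $\alpha$ is not among the best nodes of user $k$. By uniqueness, this contradicts $a\in B$. So $B$ meets each line parallel to the $(k,\alpha)$ axis at most once, and it is null by Fubini's theorem.
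\end{proof}

\begin{remark}
Without genericity, even the received powers can differ between equilibria, which cannot happen when $a=g$. Take two identical nodes, two users of equal power, $a\equiv1$, $g_{11}=g_{22}=2$ and $g_{12}=g_{21}=1$. Both ways of matching users to nodes are then equilibria.
\end{remark}

\section{Convergence to Equilibrium}\label{sec:convergence}

We now let the users run the learning scheme of \cite{MBML10} with their estimates in place of the true gains. This gives the replicator dynamics
\begin{equation}\label{eq:RD}
\frac{dp_{k\alpha}}{dt}=p_{k\alpha}\Big(v_{k\alpha}(p)-P_k^{-1}\sum\nolimits_\beta p_{k\beta}v_{k\beta}(p)\Big).
\end{equation}
If $\dot y=F(y)$ and $y(0)=0$, then differentiating \eqref{eq:Q} shows that $p(t)=Q(y(t))$ is the solution of \eqref{eq:RD} with $p(0)=\pi$. The score $y_\alpha(t)$ is thus the integral of everything that node $\alpha$ has broadcast up to time $t$. In particular, an orbit never leaves its leaf, and Proposition~\ref{prop:leaf} identifies the only equilibrium that it could approach.

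\begin{theorem}\label{thm:convergence}
Let the gains $g$ and the estimates $a$ be arbitrary positive matrices, and let $p(t)$ solve \eqref{eq:RD} with $p(0)=\pi\in\Int(\Delta)$. Then $p(t)$ converges to the equilibrium $q=q(\pi)$ of $\game_a$, and
\[
\|p(t)-q\|=O(1/t).
\]
If $q$ is quasi-strict, then $\|p(t)-q\|=O(e^{-ct})$ for some $c>0$. If it is not, then $\limsup_{t\to\infty}t\,\|p(t)-q\|>0$. The constants may depend on the game and on $\pi$.
\end{theorem}

The proof is given in Appendix~\ref{apx:convergence}. Combined with Theorem~\ref{thm:unique}, it shows that for every $g$ and almost every $a$, all interior orbits converge exponentially to the same point.

\begin{remark}
The profiles $p^n$ in the proof of Lemma~\ref{lem:exist} are logit equilibria in the spirit of \cite{MP95}, with prior $\pi$ and precision $n$. By Proposition~\ref{prop:leaf}, they converge to $q(\pi)$. When there are several equilibria, the replicator dynamics therefore select the limiting logit equilibrium whose prior is the initial allocation.
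\end{remark}

In practice, updates take place in discrete time, and random errors are added to the systematic ones. We model this by the exponential learning scheme
\begin{equation}\label{eq:XL}
p_{k\alpha}(n)=P_k\frac{e^{Y_{k\alpha}(n)}}{\sum_\beta e^{Y_{k\beta}(n)}},
\qquad
Y(n+1)=Y(n)+\gamma_n\big(v(p(n))+\xi(n)\big),
\end{equation}
started from any $Y(0)\in\R^{K\times A}$.

\begin{theorem}\label{thm:noise}
Let $g$ and $a$ be arbitrary positive matrices. Suppose that the step sizes $\gamma_n>0$ are deterministic, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$, and that $\xi(n)$ is a martingale difference sequence with $\sup_n\mathbb E\|\xi(n)\|^2<\infty$. Then $p(n)$ converges almost surely to an equilibrium of $\game_a$. The limit may be random if $a$ is not generic.
\end{theorem}

One might suspect that any method which converges for exact gains will also converge for slightly wrong ones. Water-filling shows that this is false. A user who water-fills with his estimates, starting from the profile $p$, replaces $p_k$ by the unique maximizer over $p'_k\in\Delta_k$ of
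\begin{equation}\label{eq:WF}
\sum\nolimits_\alpha b_\alpha\log\big(r_\alpha(p)+a_{k\alpha}(p'_{k\alpha}-p_{k\alpha})\big),
\end{equation}
where the logarithm of a nonpositive number is $-\infty$. This rule uses the same information as \eqref{eq:RD}, and the profiles that no user changes are exactly the equilibria of $\game_a$. In \emph{round-robin water-filling}, the users apply it one at a time in a fixed cyclic order. For $a=g$, this is the convergent algorithm of \cite{YRBC04}.

\begin{theorem}\label{thm:cycle}
Let $n\geq7$, $A=3$ and $K=9n^2$. There are a cyclic order of the users and a nonempty open set of parameters $(g,a,\sigma^2,b,P)$ on which the following statements hold.
\begin{enumerate}
\item Every link satisfies $|a_{k\alpha}/g_{k\alpha}-1|<3/n$.
\item Round-robin water-filling has a periodic orbit along which every user moves all of his power back and forth between two nodes. This orbit is reached after one round from a nonempty open subset of $\Delta$.
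\item Every update along the orbit is also the unique best response in $\game_a$. Consequently, $\game_a$ has no ordinal potential.
\end{enumerate}
\end{theorem}

The construction is given in Appendix~\ref{apx:cycle}. It uses nearly tied gains and a low signal-to-noise ratio, so the oscillation is large in the allocations but has little effect on the sum rate. For almost every network in this open set, the equilibrium is unique and the replicator dynamics converge to it exponentially from every interior point.

\section{Conclusions}

In the static parallel MAC, convergence of the replicator dynamics does not require the potential that was originally used to prove it. It is enough that all users respond to one common broadcast per node, each through his own positive multipliers. Under this assumption, every interior orbit converges to a point, and the forest argument of \cite{MBML10} yields uniqueness as soon as the estimates are generic. Round-robin water-filling has the same equilibria and uses the same information, but no positive error tolerance guarantees its convergence for all network sizes.

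The common broadcast cannot be dropped from the uniqueness result. Suppose that users assume different noise floors, so that $v_{k\alpha}=g_{k\alpha}/(\sigma_{k\alpha}^2+\sum_\ell g_{\ell\alpha}p_{\ell\alpha})$. Let $K=A=2$ and $P_k=3/2$, and let $(g_{k\alpha},\sigma_{k\alpha}^2)$ equal $(2,4)$ for $k=\alpha$ and $(1,1)$ otherwise. Both matchings then satisfy the equilibrium inequalities strictly, since $2/7>1/4$ and $2/5>4/11$, so uniqueness fails on an open set.

We leave two questions open. Our constants come from weights that grow exponentially with $A$, and we do not know the true dependence of the convergence time on the size of the network. Also, with multi-antenna nodes the scores become matrices, and the coordinatewise comparison used here has no evident replacement.

\appendix

\section{Proof of Convergence}\label{apx:convergence}

Theorems \ref{thm:convergence} and \ref{thm:noise} both rest on the following deterministic statement.

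\begin{proposition}\label{prop:path}
For every $\pi\in\Int(\Delta)$ and every score path $y$, we have $Q(y(t))\to q(\pi)$ as $t\to\infty$.
\end{proposition}

\begin{proof}
We use the notation of Section 3.2 with $q=q(\pi)$. Constants may depend on the game, on $\pi$ and on the path, but not on the variables $s$, $t$, $T$, $d$ and $z'$ below. The plan is to show that the distance to $q$ cannot increase much and is small on average. The relative entropy, although it need not decrease, then makes the averaging uniform in time.

\smallskip
\emph{Step 1: reduction to the tie graph.}
By Lemma~\ref{lem:direction}, for $\alpha\notin\act_k$ and $\beta\in\act_k$ we have
\[
\frac{Q_{k\alpha}(y(t))}{Q_{k\beta}(y(t))}=\exp\big(-(\lambda_k-v_{k\alpha}(q)+o(1))\,t\big),
\]
so $L(y(t))\leq Ce^{-ct}$. Put $z(t)=y(t)/w^*-t\one$. By \eqref{eq:leak},
\begin{equation}\label{eq:QR}
\|Q(y(t))-R(z(t))\|\leq Ce^{-ct}.
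\end{equation}
Since $w$ is Lipschitz, it follows that
\begin{equation}\label{eq:z}
\dot z=G(z)+\tilde\chi(t),
\qquad
\|\tilde\chi(t)\|\leq C\big(\|\chi(t)\|+e^{-ct}\big).
\end{equation}
Write $D_t=D(z(t))$ and $I(t,T)=\int_t^{t+T}\|\tilde\chi(s)\|\,ds$. We must show that $D_t\to0$.

\smallskip
\emph{Step 2: the distance is almost monotone.}
The Jacobian $J$ of $G$ is bounded, and its off-diagonal entries are nonnegative by (W) and \eqref{eq:R}. Its rows sum to zero because $G(z+s\one)=G(z)$. The vector $h(t)=G(z(t))$ therefore satisfies
\[
\dot h_\alpha=\sum\nolimits_{\beta\neq\alpha}J_{\alpha\beta}(h_\beta-h_\alpha)+(J\tilde\chi)_\alpha.
\]
The sum is nonpositive at a largest coordinate of $h$ and nonnegative at a smallest one. Hence $\frac d{dt}\|h\|_\infty\leq C\|\tilde\chi\|$ almost everywhere. By \eqref{eq:DG},
\begin{equation}\label{eq:mono}
D_{t+T}\leq C\big(D_t+I(t,T)\big)\quad\text{for all }t,T\geq0.
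\end{equation}

\smallskip
\emph{Step 3: the distance is small on average.}
For $x\in\R^A$, let $N(x)$ be the maximum of $\sum_j\omega_jx_{\alpha_j}$ over all orderings $\alpha_1,\dots,\alpha_A$ of the nodes. The maximum is attained when $x$ is sorted in nonincreasing order. The average over all orderings is zero, so $0\leq N(x)\leq C\|x\|$.

Fix $z'\in\R^A$. The function $t\mapsto N(z(t)-z')$ is locally Lipschitz. For almost every $t$, its derivative is $\sum_j\omega_j\dot z_{\alpha_j}(t)$, where the ordering sorts $z(t)-z'$. By \eqref{eq:z}, \eqref{eq:dissip} and \eqref{eq:DG},
\begin{align*}
\frac d{dt}N(z(t)-z')
&\leq-\|R(z(t))-R(z')\|+C\|G(z')\|+C\|\tilde\chi(t)\|\\
&\leq-D_t+C\,D(z')+C\|\tilde\chi(t)\|.
\end{align*}
Integrating, we obtain
\begin{equation}\label{eq:average}
\frac1T\int_t^{t+T}D_s\,ds\leq C\Big(\frac{\|z(t)-z'\|}T+D(z')+\frac{I(t,T)}T\Big).
\end{equation}
Take $t=0$ and let $T\to\infty$. Since $\tilde\chi\to0$ and $D(z')$ can be made arbitrarily small, we find that $\liminf_{t\to\infty}D_t=0$.

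\smallskip
\emph{Step 4: the choice of $z'$.}
Consider the smooth nonnegative function
\[
H(z)=\sum_k\frac1{\lambda_k}\sum_{\alpha\in\supp(q_k)}q_{k\alpha}\log\frac{q_{k\alpha}}{R_{k\alpha}(z)}.
\]
From \eqref{eq:R} we compute $\pd H/\pd z_\alpha=\sum_k(R_{k\alpha}(z)-q_{k\alpha})$, so \eqref{eq:Dmass} says that $D\leq C\|\nabla H\|$.

Given $t\geq0$ and $T\geq1$, let $z'$ minimize $H(\cdot)+\|\cdot-z(t)\|_2^2/(2T)$. Then
\[
\nabla H(z')=\frac{z(t)-z'}T,
\qquad
\|z(t)-z'\|_2^2\leq2T\,H(z(t)).
\]
So the first two terms on the right of \eqref{eq:average} are both at most $C\sqrt{H(z(t))/T}$. By \eqref{eq:mono}, we also have $D_{t+T}\leq C(D_s+I(t,T))$ for all $s\in[t,t+T]$. Averaging over $s$ gives
\begin{equation}\label{eq:key}
D_{t+T}\leq C\Big(\sqrt{H(z(t))/T}+I(t,T)\Big)\quad\text{for all }t\geq0,\ T\geq1.
\end{equation}

Let $d_0$ be half the smallest positive entry of $q$. The inequality $\log x\leq x-1$ gives
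\[
H(z)\leq\sum_k\frac1{\lambda_k}\sum_{\alpha\in\act_k}\frac{(q_{k\alpha}-R_{k\alpha}(z))^2}{R_{k\alpha}(z)}.
\]
When $D(z)\leq d_0$, the fractions with $q_{k\alpha}>0$ have denominator at least $d_0$, and those with $q_{k\alpha}=0$ equal $R_{k\alpha}(z)$. Hence, whenever $D(z)\leq d_0$,
\begin{equation}\label{eq:HD}
H(z)\leq C\,D(z),
\qquad\text{and}\qquad
H(z)\leq C\,D(z)^2\ \text{ if $q$ is quasi-strict.}
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
By \eqref{eq:key} and \eqref{eq:HD}, there is a constant $C_1\geq1$ such that
\begin{equation}\label{eq:iterate}
D_{t+T}\leq C_1\big(\sqrt{D_t/T}+I(t,T)\big)\quad\text{whenever }D_t\leq d_0\text{ and }T\geq1.
\end{equation}
Fix $d\in(0,d_0]$, and choose $T\geq1$ with $C_1\sqrt{d/T}\leq d/2$. Since $\tilde\chi\to0$ and $\liminf D_t=0$, there is $t_0$ such that $D_{t_0}\leq d$ and $C_1I(t,T)\leq d/2$ for all $t\geq t_0$. By induction, $D_{t_0+nT}\leq d$ for every $n\geq0$. Then \eqref{eq:mono} gives $D_t\leq Cd$ for all $t\geq t_0$. As $d$ is arbitrary, $D_t\to0$, and \eqref{eq:QR} completes the proof.
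\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
We have $p(t)=Q(y(t))$ for a score path with $\chi=0$, so $p(t)\to q$. Moreover, $I(t,T)\leq Ce^{-ct}$ uniformly in $T$. By \eqref{eq:QR}, it suffices to prove the upper bounds for $D_t$.

Choose $t_0\geq1$ such that $D_t\leq d_0$ for all $t\geq t_0$. Taking $T=t$ in \eqref{eq:iterate}, we see that $f(t)=tD_t$ satisfies $f(2t)\leq C\sqrt{f(t)}+C$ for $t\geq t_0$. Let $B$ be an upper bound for $f$ on $[t_0,2t_0]$, large enough that $C\sqrt B+C\leq B$. Induction over dyadic intervals gives $f\leq B$ on $[t_0,\infty)$, which is the $O(1/t)$ rate.

If $q$ is quasi-strict, then \eqref{eq:key} and \eqref{eq:HD} give $D_{t+T}\leq\frac12D_t+Ce^{-ct}$ for a fixed large $T$ and all $t\geq t_0$. Iterating this inequality gives exponential decay.

If $q$ is not quasi-strict, pick $k$ and $\alpha\in\act_k$ with $q_{k\alpha}=0$. For this link, the bracket in \eqref{eq:RD} vanishes at $q$, so its modulus is at most $C\|p-q\|$. With $E(t)=\int_0^t\|p(s)-q\|\,ds$, we obtain
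\[
\dot E(t)\geq p_{k\alpha}(t)\geq\pi_{k\alpha}e^{-CE(t)}.
\]
Thus $e^{CE(t)}\geq C\pi_{k\alpha}t$, which is impossible if $\|p(t)-q\|=o(1/t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Write $Y_{k\alpha}(n)=a_{k\alpha}y^n_\alpha+X_{k\alpha}(n)$, where
\[
y^n=\sum_{j<n}\gamma_jw(p(j)),
\qquad
X(n)=Y(0)+\sum_{j<n}\gamma_j\xi(j).
\]
The martingale $X(n)$ is bounded in $L^2$, so it converges almost surely to a finite limit $X$. Fix an outcome for which it does, and define $\pi\in\Int(\Delta)$ by $\pi_{k\alpha}=P_ke^{X_{k\alpha}}/\sum_\beta e^{X_{k\beta}}$. The map from $Y$ to $p$ in \eqref{eq:XL} is globally Lipschitz, so $p(n)-Q(y^n)\to0$, where $Q$ is defined using this $\pi$.

Let $t_n=\sum_{j<n}\gamma_j$, and let $y(t)$ interpolate linearly between the values $y(t_n)=y^n$. On $(t_n,t_{n+1})$ we have
\[
\|\dot y(t)-F(y(t))\|\leq\|w(p(n))-w(Q(y^n))\|+\|F(y^n)-F(y(t))\|.
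\]
The first term tends to zero and the second is $O(\gamma_n)$. So $y$ is a score path, and Proposition~\ref{prop:path} gives $p(n)\to q(\pi)$.
\end{proof}

\section{Construction of the Water-Filling Cycle}\label{apx:cycle}

In this appendix we prove Theorem~\ref{thm:cycle}. We first prescribe a periodic motion of the received powers around a hexagon, and then design users whose updates produce it. One round of updates will be slightly shorter than one turn of the hexagon, so each user sees the motion run slowly backwards. Throughout, $\eps=3/(2n)<1/4$, $P_k=1$ and $b_\alpha=1/3$, and node indices are read modulo $3$.

\subsection*{The hexagon}
For $j\in\Z$ and $i\in\{1,\dots,n\}$, let
\[
d_j=(1+\eps)\bas_j-(1-\eps)\bas_{j+1},
\qquad
\tau(j,i)=j\big(n+\tfrac13\big)+i.
\]
Let $x:\R\to\R^3$ be the right-continuous step function with $x(0)=0$ that jumps by $(-1)^jd_j$ at each time $\tau(j,i)$. We call the $n$ jumps with index $j$ the $j$th \emph{side}. Consecutive jumps are $1$ or $4/3$ apart. Sides $j$ and $j+3$ cancel, so $x$ has period $6n+2$.

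For $j\in\{0,2,4\}$, let $f_j(t)=x_j(t)-x_{j+1}(t)-\phi_j$, where the constant $\phi_j$ makes $f_j$ vanish just before side $j$. Using $2n\eps=3$, we find that $f_j$ behaves as follows over one period.
\[
\begin{array}{c|c|l}
\text{sides}&\text{jumps of }f_j&\text{values of }f_j\text{ after these jumps}\\\hline
j&2&2,4,\dots,2n\\
j+1,\ j+2&1+\eps,\ \ -(1-\eps)&\text{all above }2n+1,\text{ ending at }2n+3\\
j+3&-2&2n+1,\,2n-1,\dots,3\\
j+4,\ j+5&-(1+\eps),\ \ 1-\eps&\text{all below }2,\text{ ending at }0
\end{array}
\]

\subsection*{The users}
A \emph{type} is a pair $(j,i)$ with $j\in\{0,2,4\}$ and $1\leq i\leq n$. A user of this type has true gains $1+\eps$, $1-\eps$ and $1/2$ at the nodes $j$, $j+1$ and $j+2$ respectively. When he moves all his power from $j+1$ to $j$, the received powers change by $d_j$. To this type we attach the times
\[
t^+=\tau(j,i),
\qquad
t^-=\tau(j+3,\,n+1-i)=t^++4n+2-2i,
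\]
at which $x$ jumps by $d_j$ and $-d_j$ respectively. Modulo $6n+2$, each jump of $x$ is attached to exactly one type.

Define the \emph{target} of the type by $\beta(t)=j$ if $f_j(t)<2i+\frac12$, and $\beta(t)=j+1$ otherwise. The table shows that
\begin{equation}\label{eq:margin}
\big|f_j(t)-(2i+\tfrac12)\big|\geq\tfrac12\quad\text{for all }t,
\end{equation}
and that $f_j(t^+)=2i$ and $f_j(t^-)=2i+1$. It also shows that $\beta$ changes exactly twice per period. It changes from $j$ to $j+1$ at the first jump after $t^+$, and back at the first jump after $t^-$. These changes fall in the open intervals $(t^\pm,t^\pm+2)$. Since $t^--t^+$ and $6n+2$ are even integers, every $t\in t^++2\Z$ has the following two properties:
\begin{enumerate}
\item[(i)] $\beta(t-)=\beta(t)$;
\item[(ii)] the pair $(\beta(t+2),\beta(t))$ equals $(j+1,j)$ if $t\equiv t^+$ and $(j,j+1)$ if $t\equiv t^-$ modulo $6n+2$, and otherwise $\beta(t+2)=\beta(t)$.
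\end{enumerate}

Take $3n$ users of each of the $3n$ types, so that $K=9n^2$. The $l$th user of a type, for $0\leq l<3n$, updates at the times $t^++2l+6n\Z$. Users with the same update time go one after another in a fixed order. This is a round-robin schedule with rounds of length $6n$, and exactly one user of the type updates at each time in $t^++2\Z$.

\subsection*{The orbit}
Consider the doubly infinite sequence of profiles in which a user who updates at time $t$ puts all his power on his target $\beta(t)$. His previous update was at time $t-6n$, which is congruent to $t+2$ modulo $6n+2$. He therefore moves from $\beta(t+2)$ to $\beta(t)$. By (ii), at most one user changes node at any given time, and the vector $(\sum_kg_{k\alpha}p_{k\alpha})_\alpha$ has exactly the same jumps as $x$. So this vector equals $x(t)+\bar x$ for a constant $\bar x\in\R^3$. The sequence repeats after $3n+1$ rounds. In that time, each user's updates run through all residues of $t^++2\Z$ modulo $6n+2$, so each user moves in both directions.

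Now let $\Lambda$ be large and set $\sigma_\alpha^2=\Lambda-\bar x_\alpha$, so that the received powers are $\Lambda\one+x(t)$. Give each user of type $(j,i)$ the estimates
\[
a_{kj}=1+\frac{\phi_j+2i+\frac12}\Lambda,
\qquad
a_{k,j+1}=1,
\qquad
a_{k,j+2}=\frac12.
\]
All $O(\cdot)$ terms below refer to $\Lambda\to\infty$ with $n$ fixed. We have $|a_{k\alpha}-g_{k\alpha}|\leq\eps+O(1/\Lambda)$. The relative errors are at most $\eps/(1-\eps)+O(1/\Lambda)$, which is less than $2\eps=3/n$ for large $\Lambda$.

\subsection*{Verification}
Consider the prescribed update of a user $k$ of type $(j,i)$ at time $t$, from the profile $p$ to the profile $p'$. At $p'_k$, the gradients of the concave objectives \eqref{eq:WF} and \eqref{eq:u} both have the form $(a_{k\alpha}/(3\tilde r_\alpha))_\alpha$. For \eqref{eq:u} we have $\tilde r=r(p')$, while for \eqref{eq:WF} we have
\[
\tilde r_\alpha=r_\alpha(p')+(a_{k\alpha}-g_{k\alpha})(p'_{k\alpha}-p_{k\alpha}).
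\]
Moreover, $r(p')=\Lambda\one+x(s)$, where $s$ is $t$ or $t-$ depending on the order of the updates at time $t$. In both cases, then, $|\tilde r_\alpha-\Lambda-x_\alpha(s)|\leq\eps+O(1/\Lambda)$. Expanding in $1/\Lambda$, we get
\[
\bigg|\Lambda^2\Big(\frac{a_{kj}}{\tilde r_j}-\frac{a_{k,j+1}}{\tilde r_{j+1}}\Big)-\Big(2i+\frac12-f_j(s)\Big)\bigg|\leq2\eps+O(1/\Lambda).
\]
For large $\Lambda$, the right-hand side is less than $1/2$. By \eqref{eq:margin} and (i), the larger of these two gradient coordinates is the one at $\beta(t)$. The coordinate at $j+2$ is asymptotically half as large as the other two. Thus the gradient at the vertex $p'_k=\bas_{\beta(t)}$ has its strictly largest coordinate at $\beta(t)$, and this vertex is the unique maximizer of both objectives.

The prescribed sequence is therefore an orbit of round-robin water-filling and also of exact best responses. Every change of node strictly increases the mover's payoff $u_k$, so the cycle rules out an ordinal potential.

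Finally, we have used only finitely many strict inequalities, each of which depends continuously on the parameters and on the current profile. They continue to hold if the parameters are slightly perturbed (with the vertices scaled by $P_k$), and if a round starts from any profile close enough to the prescribed one. In the latter case, each user moves exactly to his prescribed vertex at his first update, so the orbit is reached after one round. This proves Theorem~\ref{thm:cycle}.\qed

\begin{thebibliography}{99}

\bibitem{MBML10}
P.~Mertikopoulos, E.~V. Belmega, A.~L. Moustakas, and S.~Lasaulce, ``Dynamic power allocation games in parallel multiple access channels,'' arXiv:1011.5610, 2010.

\bibitem{MBML12}
P.~Mertikopoulos, E.~V. Belmega, A.~L. Moustakas, and S.~Lasaulce, ``Distributed learning policies for power allocation in multiple access channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, 2012; arXiv:1103.3541.

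\bibitem{MM15}
P.~Mertikopoulos and A.~L. Moustakas, ``In an uncertain world: Distributed optimization in MIMO systems with imperfect information,'' arXiv:1502.01653, 2015.

\bibitem{MZ19}
P.~Mertikopoulos and Z.~Zhou, ``Learning in games with continuous action sets and unknown payoff functions,'' \emph{Math. Program.}, vol.~173, 2019.

\bibitem{MHC24}
P.~Mertikopoulos, Y.-P. Hsieh, and V.~Cevher, ``A unified stochastic approximation framework for learning in games,'' \emph{Math. Program.}, vol.~203, 2024; arXiv:2206.03922.

\bibitem{COP13}
O.~Candogan, A.~Ozdaglar, and P.~A. Parrilo, ``Dynamics in near-potential games,'' \emph{Games Econ. Behav.}, vol.~82, 2013.

\bibitem{YRBC04}
W.~Yu, W.~Rhee, S.~Boyd, and J.~M. Cioffi, ``Iterative water-filling for Gaussian vector multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{HG11}
M.~Hong and A.~Garcia, ``Averaged iterative water-filling algorithm: Robustness and convergence,'' arXiv:1102.1960, 2011.

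\bibitem{AALC10}
A.~J.~G. Anandkumar, A.~Anandkumar, S.~Lambotharan, and J.~A. Chambers, ``Robust rate-maximization game under bounded channel uncertainty,'' arXiv:1011.1566, 2010.

\bibitem{LZ09}
A.~Leshem and E.~Zehavi, ``Game theory and the frequency selective interference channel: A tutorial,'' arXiv:0903.2174, 2009.

\bibitem{Sm95}
H.~L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.

\bibitem{HS02}
J.~Hofbauer and W.~H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol.~70, 2002.

\bibitem{ABH59}
K.~J. Arrow, H.~D. Block, and L.~Hurwicz, ``On the stability of the competitive equilibrium, II,'' \emph{Econometrica}, vol.~27, 1959.

\bibitem{Ko80}
E.~Kohlberg, ``Invariant half-lines of nonexpansive piecewise-linear transformations,'' \emph{Math. Oper. Res.}, vol.~5, 1980.

\bibitem{HT13}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

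\bibitem{MR12}
S.~M\"uller and G.~Regensburger, ``Generalized mass action systems: Complex balancing equilibria and sign vectors of the stoichiometric and kinetic-order subspaces,'' \emph{SIAM J. Appl. Math.}, vol.~72, 2012.

\bibitem{Mi00}
I.~Milchtaich, ``Generic uniqueness of equilibrium in large crowding games,'' \emph{Math. Oper. Res.}, vol.~25, 2000.

\bibitem{Ro65}
J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $N$-person games,'' \emph{Econometrica}, vol.~33, 1965.

\bibitem{MP95}
R.~D. McKelvey and T.~R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games Econ. Behav.}, vol.~10, 1995.

\end{thebibliography}

\end{document}
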